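# On the Sample Complexity of the Simple Bayesian Classifier Where It Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domingos and Pazzani showed that the simple Bayesian classifier can be optimal without attribute independence, and argued from its VC dimension that it then shares the PAC guarantees of linear machines. This article examines how much of that conclusion holds. We consider noise-free two-class concepts on $a$ independent, uniformly distributed attributes with at most $v$ values each, which the classifier learns without errors or ties from the full truth table. For fixed $v$, a sample of size $a\exp(O(\epsilon^{-4}))$ always gives expected zero-one loss at most $\epsilon$. Linearity in $a$ therefore holds with no margin assumption. However, the exponential cannot be removed: for $v\ge8$, small $\epsilon$ and $a\ge1/\epsilon$, the worst-case sample complexity is at least $a\exp(\epsilon^{-1/13})$. For fixed $v\ge7$, exact identification takes $2^{\Theta(a^2)}$ random examples in the worst case, although the truth table has only $2^{O(a)}$ rows.

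**Keywords:** Simple Bayesian classifier, naive Bayesian classifier, zero-one loss, sample complexity, lower bounds

## 1. Introduction

A learner receives examples $x=(x_1,\dots,x_a)$ labeled $+$ or $-$, and must predict the labels of new ones. The simple Bayesian classifier does this by comparing

$$r(x)=P(+)\prod_{i}P(x_i\mid +)\qquad\text{and}\qquad s(x)=P(-)\prod_{i}P(x_i\mid -),\tag{1}$$

with each probability estimated from the sample. Domingos and Pazzani (1997) observed that only the sign of $r-s$ matters under zero-one loss. They proved that the classifier learns conjunctions and disjunctions from their truth tables, although these violate attribute independence.

They also drew a conclusion about sample size. Their Corollary 2 bounds the classifier's VC dimension in nominal domains by $O(a)$. From this they inferred that the PAC guarantees for linear machines carry over, so that a sample linear in $a$ suffices whenever the classifier is optimal. This inference has a gap. A VC bound keeps test error close to training error, but the Bayesian classifier does not minimize training error.

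For arbitrary distributions the conclusion fails for a simple reason (Section 3). The substantial question concerns the setting of the conjunction theorem, where examples are equally likely and labels are noise-free. There the concept determines every probability in Equation 1, and those probabilities must in turn reproduce the concept. No parameter is free to be tuned.

For concepts on which the classifier is optimal without ties in this setting, with at most $v$ values per attribute and $v$ fixed, we prove the following.

- A sample of size $a\exp(O(\epsilon^{-4}))$ suffices for expected loss $\epsilon$ (Theorem 3).
- For $v\ge8$ and large $a$, the expected loss can remain at least $a^{-13}$ at every sample size up to $e^{a/60}$. For small $\epsilon$ and $a\ge1/\epsilon$, the sample complexity is at least $a\exp(\epsilon^{-1/13})$ (Theorem 4).
- For $v\ge7$, the sample complexity of exact identification is $2^{\Theta(a^2)}$ (Theorems 3 and 5).

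By comparison, any learner that outputs a consistent linear separator needs only $O((a/\epsilon)\log(1/\epsilon))$ examples for these concepts (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989).

Section 2 reviews earlier work and Section 3 gives a small example. Section 4 relates sample size to margins. Sections 5 and 6 prove the upper and lower bounds.

## 2. Earlier work on the Bayesian classifier

Langley, Iba, and Thompson (1992) computed average-case learning curves for conjunctions. Zhang, Ling, and Zhao (2000) gave conditions for a linearly separable concept to be learned under uniform sampling. Jaeger (2003) distinguished the concepts the classifier can represent from those it learns. A related self-consistency condition, that a Boolean function be the sign of its lowest Fourier level, was studied by Weinberger and Shayevitz (2018).

Domingos and Pazzani (1997, Section 7) noted that sensitivity to sampling error is governed by $r-s$. Ng and Jordan (2001), in the work closest to ours, made this quantitative. They bounded the excess loss by the probability of a small margin, and obtained logarithmic sample sizes when typical margins grow linearly in $a$. Zheng et al. (2023) extended their analysis to many classes under similar assumptions. Berend and Kontorovich (2015) gave finite-sample bounds for conditionally independent experts.

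These bounds leave open how small the margins can be when optimality is the only assumption on the concept. To our knowledge, neither a bound linear in $a$ nor a superpolynomial lower bound was known in that case.

We borrow several tools. Lemma 3 is the inequality behind the classification EM algorithm (Celeux & Govaert, 1992). Splitting attributes into a head and a tail is standard for threshold functions (Servedio, 2007). Lemma 7 uses a deletion argument of Erdős (1955).

## 3. An example of a tie

Let attributes $q$ and $q'$ each have four equally likely values, carrying the numbers $2,0,-1,-1$. Here and below, repeated numbers denote distinct values. Let the class be $+$ iff $q+q'\ge0$:

| | 2 | 0 | −1 | −1 |
|---|---|---|---|---|
| **2** | + | + | + | + |
| **0** | + | + | − | − |
| **−1** | + | − | − | − |
| **−1** | + | − | − | − |

The classes are equiprobable. With labels $\pm1$, the mean label given $q$ is $q/2$, and likewise for $q'$. Hence $r-s$ has the sign of $q+q'$. The classifier is correct everywhere, except that it ties at $(0,0)$.

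Now add a small mass $\delta$ to that cell and renormalize. There $r/s$ becomes $(1+8\delta)^2/(1+2\delta)>1$, so the classifier is optimal without ties. At $\delta=0$, however, Lemma 2 below shows that the cell is misclassified with probability at least $1/3$ at every large sample size $N$. By continuity, for each large $N$ some $\delta>0$ gives expected loss above $1/50$. Thus there is no distribution-free bound, even for two attributes.

Under the uniform distribution $\delta$ is not available, and a small perturbation must come from the concept itself.

## 4. Margins and sample size

From here on the attributes are independent, and $x_i$ is uniform on $v_i$ values, with $2\le v_i\le v$. Constants, including those in $O(\cdot)$, depend only on $v$, and $\|\cdot\|$ is the $L^2$ norm. A *concept* is a nonconstant function $f$ with values $\pm1$. We write $F=(1+f)/2$.

For any $[0,1]$-valued function $G$ with mean $\pi_G\in(0,1)$, define the *scores*

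$$R_G(x)=\pi_G\prod_i\frac{E[G\mid x_i]}{\pi_G},\qquad S_G=R_{1-G},$$

and let $\Lambda_G=\log(R_G/S_G)$. We omit the subscript when $G=F$. Then $R$ and $S$ are $r$ and $s$ multiplied by the number of possible examples.

Let $\phi_i=E[F\mid x_i]-\pi$. These functions are orthogonal projections of $F$, so $\sum_i\|\phi_i\|^2\le\pi(1-\pi)$. Also,

$$\Lambda=\operatorname{logit}\pi+\sum_i\Lambda_i,\qquad \Lambda_i=\operatorname{logit}(\pi+\phi_i)-\operatorname{logit}\pi.\tag{2}$$

Infinite terms of opposite sign never meet, because the score of an example's own class is positive.

The learner receives $N$ independent examples and estimates probabilities by frequencies. It may apply to the conditional probabilities a Laplace correction with any factor in $[0,1]$. It breaks ties at random. Hats denote estimates, and $L_N(f)$ is the expected zero-one loss.

DEFINITION 1 *The Bayesian classifier is* strictly optimal *for $f$ if $f(x)(R(x)-S(x))>0$ for all $x$.*

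DEFINITION 2 *The* sample complexity *$n_v(a,\epsilon)$ is the least $N_0$ such that $L_N(f)\le\epsilon$ for all $N\ge N_0$ and all concepts $f$ on $a$ attributes for which the classifier is strictly optimal. The* exact sample complexity *$n^*_v(a)$ is defined likewise, requiring that with probability at least $3/4$ every example is classified correctly.*

LEMMA 1 *The expectation of $|\hat R-R|+|\hat S-S|$, over the sample and a test example, is $O(\sqrt{a/N})$.*

**Proof:** Condition on there being $m\ge1$ positive training examples. Use the squared Hellinger distance $\sum(\sqrt{\hat P}-\sqrt P)^2$. For the raw frequencies of one attribute, its expectation is at most $\sum E(\hat P-P)^2/P\le v/m$. The Laplace correction moves the estimate by at most $2v/m$ in $\ell_1$ distance, and so also in squared Hellinger distance.

Squared Hellinger distance is subadditive over products, and $\ell_1$ distance is at most twice its square root. The estimated product distribution therefore has expected $\ell_1$ error $O(\sqrt{a/m})$. Multiply by $\hat\pi=m/N$ and add $E|\hat\pi-\pi|\le N^{-1/2}$. This bounds $E|\hat R-R|$, and $S$ is treated in the same way. ∎

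LEMMA 2 *There is a constant $C$ with the following property. Suppose that $1/3\le\pi\le2/3$, that $\sum_i|\phi_i(x_i^*)|\le1/(12v)$, that $N\ge Ca$, and that $N\Lambda(x^*)^2\le a/C$. Then $x^*$ is misclassified with probability at least $1/3$.*

**Proof:** For $y=\pm1$, let $e_y$ and $e_{yi}$ be the relative errors in the sample frequencies of the events $\{f=y\}$ and $\{f=y,\ x_i=x_i^*\}$. These events have probability at least $1/(6v)$. By Markov's inequality, with probability at least $0.99$,

$$a\sum_ye_y^2+\sum_{y,i}e_{yi}^2=O(a/N).$$

For large $C$ all the errors are then at most $1/2$ in absolute value. Expanding the logarithms gives

$$\hat\Lambda(x^*)=\Lambda(x^*)+\sum_yy\Big[(1-a)e_y+\sum_ie_{yi}\Big]+O(a/N),$$

where the remainder also absorbs the Laplace correction.

The middle term is the sample mean of the mean-zero variable

$$\xi=\frac{y}{P(y)}\Big[1-a+\sum_i\frac{\mathbf 1(x_i=x_i^*)}{P(x_i^*\mid y)}\Big],\qquad y=f(x).$$

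By the hypothesis on the $\phi_i$, the bracket is within $1/2$ of $1+\sum_i(v_i\mathbf 1(x_i=x_i^*)-1)$. The summands here are independent, centered and bounded, and each has variance at least 1. Hence $E\xi^2=\Theta(a)$ and $E\xi^4=O(a^2)$.

By the Berry–Esseen theorem, the sample mean of $f(x^*)\xi$ is below $-t\sqrt{a/N}$ with probability at least $1/2-O(t+N^{-1/2})$. A value $t=O(C^{-1/2})$ outweighs both $\Lambda(x^*)$ and the remainder. Taking $C$ large completes the proof. ∎

Let $\Phi(G)=E[G\log R_G+(1-G)\log S_G]$, with $0\log0=0$.

LEMMA 3 *We have $\Phi(G)\ge-\log2$. If $G'$ differs from $G$ only where $R_G$ and $S_G$ are both positive, then*

$$\Phi(G')\ge\Phi(G)+E[(G'-G)\Lambda_G],$$

*and the inequality is strict if $\pi_{G'}\ne\pi_G$.*

**Proof:** The right side equals $E[G'\log R_G+(1-G')\log S_G]$. Subtracting it from $\Phi(G')$ leaves the Kullback–Leibler divergence between the two priors, plus positively weighted divergences between the class-conditional marginals. The first claim follows by comparison with the constant function $1/2$. ∎

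LEMMA 4 *For a concept on $k$ attributes, the score of an example's own class is at least $v^{-k^2}$, and $|R-S|$ is either zero or at least $v^{-2k^2}$.*

**Proof:** Suppose $m$ rows of the truth table are positive, and $m_i$ of these agree with $x$ on attribute $i$. Then $R(x)=\prod_im_i/m^{k-1}$, a fraction whose denominator is at most $v^{k^2}$. The same holds for $S$. ∎

## 5. How many examples suffice?

We show that strict optimality itself keeps most margins away from zero, by an amount that does not depend on $a$.

LEMMA 5 *There is $c_0>0$ such that the following holds. Let $Y$ be a sum of real functions of distinct attributes, with standard deviation $\sigma>0$. Then:*

*(i) $E(Y-EY)^4\le(v+3)\sigma^4$.*

*(ii) Each of the events $Y-EY>c_0\sigma$ and $Y-EY<-c_0\sigma$ has probability at least $c_0$.*

*(iii) If $p=P(Y>\theta)$, then $\operatorname{Cov}(\mathbf 1(Y>\theta),Y)\ge c_0\sigma\min(p,1-p)$.*

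**Proof:** Each centered summand $\xi$ satisfies $\max\xi^2\le vE\xi^2$, which gives (i). Hölder's inequality then gives $E|Y-EY|\ge\sigma/\sqrt{v+3}$. The positive and negative parts of $Y-EY$ each carry half of this mean, so Cauchy–Schwarz gives (ii). The covariance in (iii) equals

$$(1-p)E(Y-\theta)_++pE(\theta-Y)_+,$$

and $E|Y-\theta|\ge\frac12E|Y-EY|$. ∎

The next theorem says that a concept for which the classifier is strictly optimal cannot depend extremely weakly on the attributes outside a small set, unless one of its classes is rare.

THEOREM 1 *There is a constant $C$ with the following property. Let the classifier be strictly optimal for $f$. Choose $k\ge1$ attributes, called the* head*, and let $\tau^2$ be the sum of $\|\phi_i\|^2$ over the others. If $v^{-k}\le\pi\le1-v^{-k}$ and $\tau\le v^{-Ck^2}$, then $\tau=0$ and $f$ depends only on the head.*

**Proof:** If $\tau=0$, then $\Lambda$ depends only on the head, and hence so does $f$. Suppose that $\tau>0$. Write $\Gamma$ for quantities of size $v^{O(k^2)}$ that do not depend on $C$. Taking $C$ large makes $\Gamma\tau$ as small as needed.

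Let $Y$ be the sum of the $\Lambda_i$ outside the head, and let $\sigma$ be its standard deviation. For these attributes, $|\phi_i|\le\sqrt v\,\tau$ and

$$\Lambda_i=\frac{\phi_i}{\pi(1-\pi)}+O(\Gamma\phi_i^2).$$

Therefore $|EY|\le\Gamma\tau^2$ and $\tau\le\sigma\le\Gamma\tau$. Call an assignment to the head a *cell*, and let $\bar F=E[F\mid\text{head}]$. Then $\Lambda=\Lambda_{\bar F}+Y$. By strict optimality, in each cell

$$\bar F=P(Y>-\Lambda_{\bar F}).\tag{3}$$

*Step 1: every cell is nearly pure.* We have $\operatorname{Cov}(F,Y)=\sum\operatorname{Cov}(\phi_i,\Lambda_i)\le\tau\sigma$. This covariance is also the average of the covariances within cells. Lemma 5(iii) thus gives $\min(\bar F,1-\bar F)\le\Gamma\tau$ in every cell.

Let $g$ be the rounding of $\bar F$ to $\{0,1\}$. It is nonconstant, by the hypothesis on $\pi$. For functions $G$ of the head with $\max|G-g|\le v^{-k}/2$, the definition of the scores gives

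$$|R_G-R_g|+|S_G-S_g|\le\Gamma\max|G-g|.\tag{4}$$

Call a cell *tied* if $R_g=S_g$ there.

*Step 2: untied cells are much purer.* In an untied cell, Lemma 4 and Equation 4 give $|R_{\bar F}-S_{\bar F}|\ge1/\Gamma$. Both scores are at most $v^k$, so $|\Lambda_{\bar F}|\ge1/\Gamma$. By Equation 3 and Lemma 5(i),

$$|\bar F-g|\le P(|Y|\ge1/\Gamma)\le\Gamma\tau^4.$$

*Step 3: tied cells are exactly pure.* Let $G$ equal $g$ on tied cells and $\bar F$ on the others. On tied cells, Lemma 4 and Equation 4 show that both scores of $G$ and both scores of $\bar F$ are positive, and that $|\Lambda_G|\le\Gamma\tau^4$. Since $|\bar F-g|<c_0$, Equation 3 and Lemma 5(ii) give

$$(2g-1)\Lambda_{\bar F}\ge c_0\sigma-|EY|\ge c_0\tau/2.$$

Thus $(\bar F-G)(\Lambda_{\bar F}-\Lambda_G)$ is negative in every tied cell where $\bar F\ne g$, and is zero in the other tied cells. Outside the tied cells $\bar F=G$. Applying Lemma 3 in both directions and adding shows that the sum of this product over the tied cells is nonnegative. Hence $\bar F=g$ on all tied cells.

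Finally, the $\phi_i$ outside the head are orthogonal projections of $F-g$. So

$$\tau^2\le E(F-g)^2=E|\bar F-g|\le\Gamma\tau^4,$$

which is a contradiction. ∎

THEOREM 2 *There is a constant $C$ such that, if the classifier is strictly optimal for $f$ and $0<\epsilon<1$, then*

$$P\big(|R-S|\le\exp(-C\epsilon^{-4})\big)\le\epsilon.$$

**Proof:** It suffices to prove a bound of $O(\epsilon)$ for $\epsilon\le1/4$. By symmetry, assume $\pi\le1/2$.

Suppose first that $\pi\le\epsilon$. We have $ER=\pi$, $ES=1-\pi$, and

$$ES^2=(1-\pi)^2\prod_i\Big(1+\frac{\|\phi_i\|^2}{(1-\pi)^2}\Big)\le(1-\pi)^2e^{\pi/(1-\pi)}.$$

By the Markov and Chebyshev inequalities, $R<1/4$ and $S\ge1/2$ except with probability $O(\epsilon)$.

Now suppose that $\pi>\epsilon$, and let $k=\lceil\epsilon^{-2}\rceil$, so that $\pi\ge v^{-k}$. If $f$ depends on at most $k$ attributes, Lemma 4 finishes the proof. Otherwise take as the head the $k$ attributes with largest $\|\phi_i\|$. Theorem 1 gives $\tau\ge v^{-O(k^2)}$.

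There are $k$ disjoint groups of attributes, each with $\sum\|\phi_i\|^2\ge\tau^2/(2k)$. If every head attribute reaches this value, use them as singletons. If not, every attribute outside the head is below it. Greedy grouping then produces groups with totals in $[\tau^2/(2k),\tau^2/k)$, and there are at least $k$ of them.

Replace any values $\pm\infty$ of the $\Lambda_i$ by $\pm1$. This changes nothing at examples where $\Lambda$ is finite. Since $\Lambda_i\phi_i\ge\phi_i^2$, each $\Lambda_i$ has standard deviation at least $\|\phi_i\|$. Put $t=c_0\tau/\sqrt{2k}$. By Lemma 5(ii), each group's sum lies in any given interval of length $2t$ with probability at most $1-c_0$.

The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that a sum of $k$ independent variables with this property lies in any interval of length $2t$ with probability $O(1/\sqrt{c_0k})$. Conditioning on the ungrouped attributes, we get $P(|\Lambda|\le t)=O(\epsilon)$.

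By optimality and Lemma 3, $E\log\max(R,S)=\Phi(F)\ge-\log2$. The positive part of this logarithm has mean at most $E(R+S)=1$, so its negative part has mean at most 2. Hence $\max(R,S)\ge e^{-1/\epsilon}$ except with probability $2\epsilon$. Outside the two exceptional events,

$$|R-S|=\max(R,S)\,(1-e^{-|\Lambda|})\ge e^{-1/\epsilon}(1-e^{-t})\ge\exp(-O(\epsilon^{-4})).\qquad∎$$

THEOREM 3 *For fixed $v\ge2$ and all $0<\epsilon<1$, we have $n_v(a,\epsilon)\le a\exp(O(\epsilon^{-4}))$ and $n_v^*(a)\le2^{O(a^2)}$.*

**Proof:** An error at $x$ requires $|\hat R-R|+|\hat S-S|\ge|R-S|$ there. By Lemma 1, for every $\gamma>0$,

$$L_N(f)\le P(|R-S|\le\gamma)+O\big(\gamma^{-1}\sqrt{a/N}\big).$$

Theorem 2, applied with $\epsilon/2$, gives the first claim.

There are at most $v^a$ examples. So with probability at least $3/4$, the estimation error is $O(v^a\sqrt{a/N})$ at all of them. Every margin is at least $v^{-2a^2}$ by Lemma 4, which gives the second claim. ∎

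## 6. How many examples are needed?

By Lemma 2, we need concepts for which the classifier is strictly optimal but very nearly ties. Both constructions are *cascades*. A cascade is a sequence of votes in $\{-1,0,1\}$, and its value is the first nonzero vote. We set $\operatorname{sgn}0=0$.

Write $m_i=E[f\mid x_i]$. When $Ef=0$, Equation 2 becomes

$$\Lambda=2\sum_i\operatorname{artanh}m_i.\tag{5}$$

### 6.1. A common base

The base lets us prescribe most of the $m_i$ exactly. Fix large integers $K$ and $L$, and put $M=3^L$ and $Q=21\cdot3^KM$. We use the following attributes.

- *Gates* $o_1,\dots,o_K\in\{-1,0,1\}$.
- A seven-valued attribute $z\in\{0,\pm7,\pm21,\pm21\}$ and a three-valued attribute $z'\in\{0,\pm9\}$.
- *Digits* $d_j,d'_j$ for $0\le j<L$, each carrying a number uniform on $\{-1,0,1\}$. The sums $X=\sum3^jd_j$ and $X'=\sum3^jd'_j$ are uniform on the integers in $(-M/2,M/2)$.
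- Further attributes, each carrying a symmetrically distributed integer *load*, possibly always zero. The sum $U$ of their loads satisfies $|U|\le H$, where $1\le H^2\le M$.

Define

$$Z=\tfrac M2(z+z')+X+X'+U=\sum_i\zeta_i(x_i),$$

where $\zeta_i$ is the contribution of attribute $i$. A *tie-breaker* is a $\pm1$-valued function $h$ that does not depend on the gates, $z$ or $z'$, and has mean zero given all the $\zeta_i$. Let $f$ be the cascade

$$o_1,\ \dots,\ o_K,\ \operatorname{sgn}Z,\ h.$$

Put $\kappa_i=21M\,E[\mathbf 1(Z=0)h\mid x_i]$ and $\kappa=\sum_i\kappa_i$. Note that $\kappa_i=0$ if $h$ does not depend on $x_i$.

The sum $z+z'$ takes each of the values $-2,0,2$ with probability $1/21$, and otherwise has absolute value at least 7. Hence $\frac M2(z+z')+X'$ takes every integer value in $(-3M/2,3M/2)$ with probability $1/(21M)$, and otherwise exceeds $3M$ in absolute value. Given all attributes other than $z$, $z'$ and the $d'_j$, it follows that

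$$P(Z=0\mid\cdot)=\frac1{21M},\qquad E[\operatorname{sgn}Z\mid\cdot]=\frac{2(X+U)}{21M}.\tag{6}$$

Also, $Z\ne0$ implies $|Z|\ge1$. If $Z=U=0$, then $z=z'=0$ and $d'_j=-d_j$ for every $j$.

LEMMA 6 *Suppose $|\kappa|\le2$ everywhere. Then $Ef=0$, and:*

*(i) The gate $o_j$ has $m_i=3^{1-j}o_j$. Every other attribute has $Qm_i=2\zeta_i+\kappa_i$. This is exact, except that for $z$ and $z'$ there is an error $O(H^2/M)$, which vanishes at the value $0$.*

*(ii) The sum of $\max|m_i|$ over the attributes other than gates is at most $2\cdot3^{-K}$.*

*(iii) If some gate is nonzero, then $f\Lambda\ge3^{-K}$. If all gates are zero, then*

$$\tfrac Q2\Lambda=2Z+\kappa+O(H^2/M+9^{-K}M).$$

**Proof:** Both $\operatorname{sgn}Z$ and $\mathbf 1(Z=0)h$ have mean zero. This gives $Ef=0$ and the formula for the gates. For every other attribute,

$$Qm_i=21M\,E[\operatorname{sgn}Z\mid x_i]+\kappa_i.$$

Equation 6, and its analogue with $X$ and $X'$ exchanged, give (i) for all attributes except $z$ and $z'$.

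Direct enumeration gives $E[\operatorname{sgn}(z+z')\mid z]=z/21$ and $E[\operatorname{sgn}(z+z')\mid z']=z'/21$. When $z+z'=0$, the mean of $\operatorname{sgn}Z$ is zero. Otherwise $\operatorname{sgn}Z=\operatorname{sgn}(z+z')$ unless $|X+X'|\ge M-H$, an event of probability $O(H^2/M^2)$. Given $z=0$, or given $z'=0$, the distribution of $Z$ is symmetric. This proves (i).

The $\kappa_i$ have mean zero, so $\sum\max|\kappa_i|\le\max\kappa-\min\kappa\le4$. Also $\sum\max|2\zeta_i|\le32M+2H$. Together with the errors in (i), the total is below $42M$, which proves (ii).

If $o_j$ is the first nonzero gate, its weight exceeds the sum of all other absolute weights by at least

$$3^{1-j}-\sum_{l=j+1}^K3^{1-l}-2\cdot3^{-K}\ge3^{-K}.$$

Equation 5 and the superadditivity of artanh on $[0,1]$ give the first part of (iii). The second follows from (i), (ii) and $\operatorname{artanh}m=m+O(m^3)$. ∎

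Both tie-breakers will finish with the same *ending*. This consists of a vote $q_0\in\{-1,0,1\}$ followed by the concept of Section 3, on three attributes with load zero. The ending has mean zero, and its means given $q_0$, $q$ and $q'$ add up to

$$\psi=q_0+(q+q')/6.$$

We have $|\psi|\le5/3$. At $q_0=q=q'=0$, the ending votes $+1$ and $\psi=0$. Everywhere else $\psi$ has the sign of the ending's vote, and $|\psi|\ge1/6$.

### 6.2. Exponentially many examples for polynomially small loss

THEOREM 4 *(i) For every sufficiently large $a$ there is a concept $f$ on $a$ attributes, each with at most eight values, for which the classifier is strictly optimal and*

$$L_N(f)\ge a^{-13}\quad\text{for all }1\le N\le e^{a/60}.$$

*(ii) For $v\ge8$, all sufficiently small $\epsilon$, and all $a\ge1/\epsilon$, we have $n_v(a,\epsilon)\ge a\exp(\epsilon^{-1/13})$.*

The idea is to build a concept that ties exactly on a set of polynomially small probability, and is classified wrongly only on an exponentially rare set. Relabeling part of the rare set removes those errors. It also breaks the tie in the correct direction, by an exponentially small amount.

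**Proof:** Let $J$ be large, and put $L=6J$, $K=7J$ and $k=3\cdot4^J$.

*Step 1: a preliminary concept.* A *tagged* attribute $x_i$ carries a number in $\{-1,0,1\}$ and a tag $\langle x_i\rangle$. The tag is zero when the number is zero, and is otherwise an independent fair sign. We tag the *low digits* $d_j,d'_j$ with $j<J$, which takes six values each. We add the following attributes.

- Five-valued attributes $\omega_j\in\{0,\pm1,\pm1\}$ for $0\le j<J$, with loads $3^j\omega_j$.
- A tagged attribute $t$ with eight values, four of which carry zero. Its load is $t(3^J-1)/2$.
- Attributes $b\in\{-15,-5,0,10,10\}$ and $b'\in\{-15,-3,0,0,9,9\}$, with load zero.
- Boolean attributes $w_1,\dots,w_k\in\{\pm1\}$, with load zero. Their sum is $w$.
- The three attributes of the ending.

There are $a_0=K+k+13J+8\le4^{J+1}$ attributes in all. We have $U=\sum_{j<J}3^j(\omega_j+t)$, so we may take $H=3^J$. Let $h$ be the cascade

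$$\langle d_0\rangle,\dots,\langle d_{J-1}\rangle,\ \langle d'_0\rangle,\dots,\langle d'_{J-1}\rangle,\ \operatorname{sgn}(b+b'),\ \langle t\rangle,\ \operatorname{sgn}w,\ \text{ending}.$$

Each stage's vote has mean zero given all the $\zeta_i$ and all attributes outside that stage. So $h$ is a tie-breaker, and each $\kappa_i$ receives a contribution only from its own stage. Call the resulting concept $f_0$, with indicator $F_0$ and log score ratio $\Lambda_0$.

*Step 2: computing $\kappa$.* By Equation 6, the digit $d_j$ contributes $3^{-j}\langle d_j\rangle$.

For $j\le J$, we have $3^j\mid U$ exactly when $\omega_0=\dots=\omega_{j-1}=-t$. This event has probability

$$A_j=\tfrac12(1/5)^j+\tfrac12(2/5)^j.$$

Let $X'_{\rm lo}=\sum_{j<J}3^jd'_j$. The quantity $\frac M2(z+z')+X'-X'_{\rm lo}$ equals each multiple of $3^J$ in $(-3M/2,3M/2)$ with probability $3^J/(21M)$. Therefore

$$21M\,P(Z=0,\ d_0=\dots=d_{J-1}=0\mid U,X'_{\rm lo})=\mathbf 1(X'_{\rm lo}\equiv-U\bmod3^J).$$

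For $d'_j\ne0$, the coefficient of $\langle d'_j\rangle$ is consequently

$$3^{1-J}P(U\equiv-3^jd'_j\bmod3^{j+1})=\tfrac32\,3^{-J}(A_j-A_{j+1}),$$

where we used the symmetry of $U$.

Enumeration gives $E[\operatorname{sgn}(b+b')\mid b]=b/15$ and $E[\operatorname{sgn}(b+b')\mid b']=b'/15$. The sum $b+b'$ is zero only at $b=b'=0$, which has probability $1/15$. Its nonzero values have absolute value at least 4, with the single exception of $-3$.

Let $\beta=\binom k{k/2}2^{-k}$. Then $P(w=0)=\beta$ and $E[\operatorname{sgn}w\mid w_i]=\beta w_i$. Put $\eta=3^{-J}A_J/15$, and put $\theta=1/(2^J+1)$, which is the probability that $t=0$ given $3^J\mid U$. Collecting the stages gives

$$\kappa=\sum_{j<J}3^{-j}\langle d_j\rangle+\tfrac32\,3^{-J}\sum_{j<J}(A_j-A_{j+1})\langle d'_j\rangle+\eta\big[b+b'+2(1-\theta)\langle t\rangle+\Delta\big],\tag{7}$$

where $\Delta=\theta\beta(w+\psi)$.

By Stirling's formula, $\theta\beta k$ tends to $1.38\ldots$ as $J$ grows. So $|\Delta|\le1.4$ everywhere, and $\Delta>1.3$ when $w=k$.

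*Step 3: signs.* The bracket in Equation 7 is at most $33.4$ in absolute value. Since $A_j\ge\frac52A_{j+1}$, the coefficient of $\langle d'_j\rangle$ exceeds the total of all later terms by at least

$$\tfrac32\,3^{-J}(A_j-2A_{j+1}+A_J)-33.4\eta\ge33.75\eta-33.4\eta=0.35\eta.$$

All terms after the first sum total at most $2\cdot3^{-J}$. So the coefficient of $\langle d_j\rangle$ exceeds the total of all later terms by at least $3^{-J}$. Moreover $|\kappa|\le1.6$, so Lemma 6 applies.

Inside the bracket, a sum with $|b+b'|\ge4$ outweighs the remaining terms. The sum $-3$ outweighs them by at least $1/2$, unless $\langle t\rangle=1$ and $\Delta>1/2$. A nonzero $\langle t\rangle$ outweighs $\Delta$. A nonzero $w$ is even, so it outweighs $\psi$.

Only two exceptional sets remain. In both, all gates and low digits are zero and $Z=0$. In addition,

$$T:\quad b=b'=0,\quad t=0,\quad w=0,\quad\psi=0;$$
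$$B:\quad b+b'=-3,\quad\langle t\rangle=1,\quad\Delta>1/2.$$

Outside these sets, when all gates are zero,

$$f_0\cdot(2Z+\kappa)\ge\eta\theta\beta/6=\Theta(30^{-J}).$$

The error term in Lemma 6(iii) is $O(81^{-J})$. Hence

$$f_0\Lambda_0\ge2^{-O(J)}\quad\text{outside }T\cup B.\tag{8}$$

On $T$ we have $f_0=1$. Since $t=0$ and $3^J\mid U$, all the $\omega_j$ vanish and $U=0$. So $z=z'=0$ and $d'_j=-d_j$. By Lemma 6(i), the only nonzero $m_i$ belong to the untagged digits and to the $w_i$, and these occur in opposite pairs. Thus $\Lambda_0=0$ exactly on $T$. Also,

$$P(T)=\frac{\eta\theta\beta}{48Q}=\Theta\big((30\cdot3^{13})^{-J}\big)>3\cdot2^{-25.6J}.$$

On $B$ we have $f_0=-1$ and $w>k/3$, so Hoeffding's inequality gives $P(B)\le e^{-k/18}$. The set $B$ contains examples with $w=k$: take $t=1$, all $\omega_j=-1$, and $z$, $z'$ and all digits zero. At such examples the bracket exceeds $0.2$, so $\Lambda_0>0$ and the classifier is wrong.

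*Step 4: relabeling.* Among the subsets $W$ of $B$ that are invariant under permutations of $w_1,\dots,w_k$, choose one maximizing $\Phi(F_0+\mathbf 1_W)$. Let $F=F_0+\mathbf 1_W$, and let $f$ be the corresponding concept. We show that the classifier is strictly optimal for $f$.

When $o_1\ne0$, the wrong class still has score zero, so the prediction is correct. Suppose $o_1=0$. Then every $E[F_0\mid x_i]$ lies in $[1/3,2/3]$. Put $\rho=P(W)\le e^{-k/18}$ and $\rho_i=P(W\mid x_i)\le8\rho$. Expanding Equation 2, with the $m_i$ of $f_0$, gives

$$\Lambda-\Lambda_0=4\rho(1-a_0)+\sum_i\frac{4\rho_i}{1-m_i^2}+O(a_0\rho^2).\tag{9}$$

This difference is $O(a_0e^{-k/18})$, which is doubly exponentially small in $J$. By Equation 8, $f\Lambda>0$ outside $T\cup B$.

On $B$ both scores are positive, and $f\Lambda$ is constant on each orbit of the permutations. Suppose $f\Lambda\le0$ on some orbit. Flipping that orbit's labels changes the prior, so by Lemma 3 it strictly increases $\Phi$. This contradicts the choice of $W$. Hence $f\Lambda>0$ on $B$. Since this fails for $f_0$, we also have $\rho>0$.

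Finally, consider an example in $T$. Each gate has $\rho_i=3\rho$, because all gates are zero throughout $W$. The Boolean attributes share one function $\rho_i$, whose two values add up to $2\rho$. Since $w=0$, these attributes contribute exactly $k\rho$ to $\sum\rho_i$. Dropping the other nonnegative terms from the sum in Equation 9 gives

$$\Lambda\ge4\rho(1-a_0+3K+k)-O(a_0\rho^2)=4\rho(J-7)-O(a_0\rho^2)>0.$$

So the classifier is strictly optimal for $f$, and $0<\Lambda\le e^{-k/20}$ on $T$.

*Step 5: sample size.* Add irrelevant Boolean attributes until there are $a$ attributes. This leaves the scores unchanged. We have $\pi=1/2+\rho$, and on $T$, Lemma 6(ii) gives $\sum|\phi_i|\le3^{-K}+O(a_0\rho)$. So Lemma 2 applies to every example in $T$, and

$$L_N(f)\ge P(T)/3>2^{-25.6J}\qquad\text{for }Ca\le N\le ae^{k/10}/C.\tag{10}$$

For (ii), take $J=\lfloor\log_2(1/\epsilon)/25.6\rfloor$. Then $a_0\le1/\epsilon\le a$ and $k\ge\frac34\epsilon^{-1/12.8}$. For small $\epsilon$, Equation 10 gives loss above $\epsilon$ at a sample size exceeding $a\exp(\epsilon^{-1/13})$.

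For (i), take the largest $J$ with $4^{J+1}\le a$. Then $k\ge3a/16$, and Equation 10 covers $Ca\le N\le e^{a/60}$.

If $N<Ca$, then with probability at least $1-N3^{-K}=1-o(1)$ no training example has all gates zero. Conditional on this, the distribution of the learned classifier is invariant under permuting the values of $q$. Changing $q$ from $0$ to a fixed value carrying $-1$ turns each example of $T$ into a negative example. The conditional error probabilities of the two examples therefore add up to 1. So $L_N(f)\ge P(T)/3$ in this range too. ∎

### 6.3. Exact identification

For exact identification the near tie may be rare. We can then make it as small as Lemma 4 permits, up to a constant factor in the exponent.

LEMMA 7 *Let $n$ be large, let $Q\ge16^n$ be odd, and put $\ell(u)=\log\frac{Q+2u}{Q-2u}$. There are integers $u_1,\dots,u_{2n}$ with $0<|u_i|\le2^n$ such that*

$$\sum_iu_i=0\qquad\text{and}\qquad0<\sum_i\ell(u_i)\le2^{-n^2/2}.$$

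**Proof:** Let $D=2^n$. Call $u\in\{1,\dots,D\}$ *good* if $Q+2u$ has a prime factor greater than $4D$.

For each prime $p\le4D$, discard an index $u_p$ at which $Q+2u$ contains the highest power of $p$. For any other $u$, the power of $p$ in the odd number $Q+2u$ divides $u-u_p$. Moreover, $\prod_{u\ne u_p}|u-u_p|$ divides $D!$. Hence the product of $Q+2u$, over the indices that are neither good nor discarded, divides $D!$. Each factor exceeds $D^4$, so there are at most $D/4$ of them. Only $o(D)$ indices were discarded, so at least $D/2$ are good.

A prime greater than $4D$ divides at most one integer in $[Q-2D,Q+2D]$. Distinct sets of good indices therefore have distinct values of $\sum\ell(u)$.

Among the $n$-element sets of good indices, at least $(D/2n)^n/(nD)>2^{n^2/2}+1$ share a common value of $\sum u$. Their values of $\sum\ell(u)$ are distinct and lie in $[0,1]$, so two of them differ by at most $2^{-n^2/2}$. Take the elements of the set with the larger value, together with the negatives of the elements of the other. Since $\ell$ is odd, these integers have the required properties. ∎

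THEOREM 5 *For every sufficiently large $a$ there is a concept on $a$ attributes, each with at most seven values, for which the classifier is strictly optimal and the following holds. For every $1\le N\le2^{a^2/125}$, some example is misclassified with probability at least $1/3$. Consequently $n_v^*(a)=2^{\Theta(a^2)}$ for every fixed $v\ge7$.*

**Proof:** Let $n=\lfloor(a-5)/11\rfloor$, and use the base with $K=L=3n$. Take $u_1,\dots,u_{2n}$ from Lemma 7.

For each $i$ add a four-valued attribute carrying a load and a vote $\chi_i$. The four pairs are

$$(u_i,0),\quad(u_i,0),\quad(-u_i,1),\quad(-u_i,-1).$$

Let $h$ be the cascade $\chi_1,\dots,\chi_{2n}$ followed by the ending. This is a tie-breaker, and we may take $H=2n2^n$. There are $11n+5$ attributes, which we pad to $a$ with irrelevant ones.

By Equation 6,

$$\kappa=\sum_{i=1}^{2n}2^{1-i}\chi_i+4^{-n}\psi.$$

Thus $|\kappa|\le2-4^{-n}/3$. Also $h\kappa\ge4^{-n}/6$, unless $\psi$ and all the $\chi_i$ vanish. The error term in Lemma 6(iii) is $O(n^2(4/27)^n)=o(4^{-n})$. So $f\Lambda>0$ outside the nonempty set $T$ on which the gates, $Z$, $\psi$ and all the $\chi_i$ vanish.

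On $T$ we have $f=1$ and $U=\sum u_i=0$. Hence $z=z'=0$ and the digits cancel in pairs. By Lemma 6(i) and Equation 5,

$$\Lambda=\sum_i2\operatorname{artanh}(2u_i/Q)=\sum_i\ell(u_i)\in(0,2^{-n^2/2}].$$

The classifier is therefore strictly optimal.

By Lemma 6(ii), Lemma 2 applies on $T$. It covers $Ca\le N\le a2^{n^2}/C$, and this upper limit exceeds $2^{a^2/125}$ for large $a$. For $N<Ca$, the symmetry argument at the end of the proof of Theorem 4 gives two examples whose error probabilities add up to at least $1-o(1)$. The upper bound on $n_v^*(a)$ is in Theorem 3. ∎

## 7. Conclusions and future work

We studied uniform, noise-free, two-class problems with a bounded number of values per attribute, on which the Bayesian classifier is optimal without ties. For these problems the linear dependence on the number of attributes asserted by Domingos and Pazzani is correct. It follows from the constraints that optimality places on the concept. The polynomial guarantees of linear machines do not carry over. With attributes of up to eight values, the worst-case dependence on accuracy is exponential in a power of $1/\epsilon$, and exact identification can take far more random examples than it would take to see every row of the truth table.

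Two questions remain open. The first is the true power of $1/\epsilon$ in the exponent, which our bounds place between $1/13$ and $4$. The second concerns Boolean attributes. The upper bounds cover them, but the lower bounds rely on the exact tie of Section 3 and on other many-valued attributes, for which we have no Boolean substitutes.
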